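\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\I}{{\rm I}}

\begin{document}

\title{Optimal Gaussian Approximation of some Symmetry Tests around an Unknown Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limit theorems of Milo\v sevi\'c and Obradovi\'c for symmetry tests centered at the $\alpha$-trimmed mean are strengthened to an inequality of Koml\'os--Major--Tusn\'ady type. For a Lipschitz density and $0<\alpha\le 1/2$, a whole family of U-statistics with estimated center is coupled with its Gaussian limit within $C(\log n+x)/\sqrt n$, outside an event of probability $Ce^{-x}$. This rate is shown to be the best possible for each of the supremum-type tests. The inequality extends to close alternatives, to densities that are not Lipschitz and, with an extra logarithm, to the sample mean.
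\end{abstract}

{\small\textbf{keywords:} U-statistics with estimated parameters; $\alpha$-trimmed mean; strong approximation; moderate deviations}

\section{Introduction}

A test of symmetry is rarely applied with the center known. The usual remedy is to subtract an estimate of the center, and the price is that the exact null distribution is lost. Significance levels, powers and efficiencies are then all taken from a Gaussian limit, so it matters how close this limit is.

Sign and Wilcoxon tests with an estimated center were studied in \cite{gastwirth,akz,bgw}, tests of Kolmogorov--Smirnov type in \cite{arconesGine}, and data driven tests in \cite{inglotJanic}. The general limit theorem for U-statistics with estimated parameters is due to Randles \cite{randles}. It was extended in \cite{dgo} to local alternatives and to multivariate kernels that are differentiable in the parameter.

The closest work to the present one is that of Milo\v sevi\'c and Obradovi\'c \cite{MO}. They center a family of U-statistics $U_n(\cdot\,;t)$ at the $\alpha$-trimmed mean $\hm$. They find its Gaussian limit under symmetry (their Theorems 3.3 and 3.5) and the leading term of its limit in probability under close alternatives (Theorems 3.4 and 3.6). These theorems carry no rate of convergence.

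For a known center the benchmark is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}. The empirical distribution function $E_n$ of $n$ uniform observations and a Brownian bridge $B$ can be constructed so that, with an absolute constant $C$,
\begin{equation}\label{kmt}
P\Big\{\sup_u|\sqrt n(E_n(u)-u)-B(u)|>C\frac{\log n+x}{\sqrt n}\Big\}\le Ce^{-x},\qquad x\ge1.
\end{equation}
Couplings for other classes of functions and for U-statistics, without estimated parameters, are given in \cite{berthetMason,cattaneoYu,liCaiHu}. Estimated parameters are treated in \cite{burke}, where the estimator enters through a smooth parametric distribution function. In symmetry tests it enters through indicators. Linearization then leaves a remainder of order $n^{-1/4}$, of the kind found by Kiefer \cite{kiefer} for quantiles, and the accuracy of \eqref{kmt} is lost.

Our goal is to show that this loss can be avoided. Let $\UU$ be the limiting process of \cite{MO}. Under symmetry, for a Lipschitz density and $0<\alpha\le1/2$, our main result (Theorem \ref{main}) gives a construction with
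\begin{equation*}
P\Big\{\sup_t|\sqrt n\,U_n(\hm;t)-\UU(t)|>C\frac{\log n+x}{\sqrt n}\Big\}\le Ce^{-x},\qquad x\ge1.
\end{equation*}
In its general form the inequality also covers alternatives, so it quantifies all four theorems at once. Theorem \ref{lower} shows that the rate cannot be improved. As far as we know, no inequality of this accuracy was available for any of the supremum-type tests.

The idea is to leave the random shift in place. We fold the Brownian motion given by \eqref{kmt} around the estimated center. By symmetry, the shift changes the clock of the folded process only in the second order, and a correction of rank one removes the dependence between the process and the center.

\section{Test statistics}

Let $X_1,\ldots,X_n$ be an i.i.d. sample with empirical distribution function $F_n$. The center is estimated by
\begin{equation*}
\hm=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}F_n^{-1}(u)\,du,\qquad 0\le\alpha<1/2,
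\end{equation*}
and by the sample median for $\alpha=1/2$. Other ways of rounding $n\alpha$ change $\hm$ by a term of order $1/n$, which our bounds absorb. For symmetric kernels $\Phi(\cdot\,;t)$ of order $m$, put
\begin{equation*}
U_n(h;t)=\binom nm^{-1}\sum_{i_1<\cdots<i_m}\Phi(X_{i_1}-h,\ldots,X_{i_m}-h;t).
\end{equation*}
Symmetry is rejected for large values of $T_n=\sqrt n\sup_t|U_n(\hm;t)|$. For an integral-type test the family consists of one kernel. The following kernels are considered in \cite{MO}.
\begin{itemize}
\item The sign kernel $\I\{y>0\}-\frac12$ and the Wilcoxon kernel $\I\{y_1+y_2>0\}-\frac12$.
\item The Kolmogorov--Smirnov (KS) kernels $\chi_t(y)=\I\{y\le-t\}-\I\{y>t\}$, $t\ge0$. For them $U_n(h;t)$ equals
\begin{equation*}
D_n(h,t)=F_n(h+t)+F_n(h-t)-1.
\end{equation*}
\item The kernels
\begin{equation}\label{order}
\I\{|y_{(j)}|<t\}-\I\{|y_{(k+1-j)}|<t\},\qquad t>0,
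\end{equation}
where $y_{(1)}\le\cdots\le y_{(k)}$ are the ordered arguments and $1\le j\le k/2$. The choice $j=1$ gives ${\rm NA}^K(k)$, the choice $k=2j$ gives ${\rm MO}^K(j)$, and ${\rm BH}^K$ is one half of ${\rm NA}^K(2)$.
\item The symmetrizations of \eqref{order} with $|y_{k+1}|$ in place of $t$. Up to terms bounded by $C/n$, they give ${\rm NA}^I$, ${\rm MO}^I$ and ${\rm BH}^I$.
\end{itemize}
All these statistics are translation invariant, so we place the center of symmetry at zero.

\section{Gaussian approximations}

We first describe the distributions. Here $F$ is a symmetric distribution and $G$ is the distribution of the sample, so the null hypothesis corresponds to $G=F$. The number $K\ge1$ is fixed.

\begin{definition}
A pair of distribution functions $(F,G)$ with densities $(f,g)$ is admissible if:
\begin{itemize}
\item $f$ is even, continuous and of bounded variation on $\mathbb R$, and $g$ is bounded;
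\item for $\alpha>0$, we have $f(q)>0$, where $q=F^{-1}(1-\alpha)$;
\item for $\alpha=0$, we have $\int e^{|y|/K}(f(y)+g(y))\,dy\le K$, and we put $q=\infty$.
\end{itemize}
The distance between the two is $\varepsilon=\|g-f\|_\infty+\|\sqrt g-\sqrt f\|_2$.
\end{definition}

\begin{definition}
A family of symmetric kernels, with first projections $\varphi(y;t)=E_F\Phi(y,X_2,\ldots,X_m;t)$, is regular if:
\begin{itemize}
\item $|\Phi|\le K$;
\item each $\varphi(\cdot\,;t)$ is odd almost everywhere and has total variation at most $K$;
\item for $0<u<1$, the functions $\Phi(y_1-h_1,\ldots,y_m-h_m;t)$, with $|h_i|\le1$ and $t$ arbitrary, are covered by at most $(K/u)^K$ brackets $[\Phi^-,\Phi^+]$ with $\int(\Phi^+-\Phi^-)\,dF^m\le u$.
\end{itemize}
\end{definition}

All the families of Section 2 are regular for $K$ large enough. Each kernel changes sign under $y\mapsto-y$ outside a null set, so its projection is odd. Each is also a function of the signs of the finitely many forms $y_i$, $y_i\pm t$ and $y_i\pm y_l$. It therefore has a bounded number of jumps in each variable, which bounds the variation of $\varphi$. After the shifts, each form reads $\Lambda(y)-z$, with $\Lambda$ a fixed linear form and $z$ real. Cut the line into $\lceil1/u\rceil$ intervals that are equally likely for $\Lambda(X_1,\ldots,X_m)$. The interval containing $z$ determines the sign outside an event of probability at most $u$. Doing this for every form gives the brackets.

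We shall use the following notation. The influence function of $\hm$ is
\begin{equation*}
\psi(y)=\frac{\max(-q,\min(y,q))}{1-2\alpha}\quad(\alpha<1/2),\qquad \psi(y)=\frac{{\rm sgn}\,y}{2f(0)}\quad(\alpha=1/2).
\end{equation*}
Put $\tau^2=\int\psi^2dF$, $\nu=\int\psi\,dG$, $v(s)=2F(-s)$ and $v_G(s)=G(-s)+1-G(s)$. For a standard Brownian motion $W$ on $[0,1]$, let
\begin{equation*}
L(W)=-\frac1{1-2\alpha}\int_0^qW(v(s))\,ds\quad(\alpha<1/2),\qquad L(W)=-\frac{W(1)}{2f(0)}\quad(\alpha=1/2),
\end{equation*}
and for $s\ge0$ define
\begin{equation*}
\DD(s)=W(v(s))+2f(s)L(W),\qquad \Delta(s)=\int(\chi_s+2f(s)\psi)\,dG.
\end{equation*}
We have $\int\chi_s\chi_{s'}dF=\min(v(s),v(s'))$. Moreover, $\psi$ is obtained from the functions $\chi_s$ by the formula that gives $L(W)$ from the variables $W(v(s))$. Hence $L(W)$ has variance $\tau^2$, and $\DD$ has the covariance of the functions $\chi_s+2f(s)\psi$ under $F$.

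Let $\omega(\delta)=\delta+\sup_{|y-z|\le\delta}|f(y)-f(z)|$. For $n\ge\max(m,3)$ and $x\ge1$, put
\begin{equation*}
\delta=\varepsilon+\sqrt{\frac xn},\qquad r=\frac{\log n}{\sqrt n}+\sqrt n\,\delta\,\omega(\delta),\qquad
\kappa=\begin{cases}1,&\alpha>0,\\ \log(e+1/\delta),&\alpha=0.\end{cases}
\end{equation*}
If $f$ is Lipschitz, then $r\le C(\log n+x+n\varepsilon^2)/\sqrt n$. The constants $C$ and $c$ depend only on $F$, $\alpha$, $m$ and $K$.

In the proofs of the upper bounds, $Y=O(a)$ means that $P\{|Y|>Ca\}\le Ce^{-x}$. If $Y$ is a function, its supremum norm is meant, with outer probability where needed. We write $\ell=x+\log n$ and $\eta=r/\sqrt n$, and use without comment that
\begin{equation*}
\ell/n\le\eta,\qquad\delta^2\le\eta,\qquad\delta\sqrt x\le r,\qquad\sqrt{\eta\ell}\le r.
\end{equation*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\int u\,dG-\int u\,dF\Big|\le\varepsilon\big(\|u\|_{L^2(F)}+\|u\|_{L^2(G)}\big).
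\end{equation}
The reflection principle and a union bound give
\begin{equation}\label{modulus}
\sup_{|u-u'|\le d}|W(u)-W(u')|=O(\sqrt{d\ell}),\qquad d\ge1/n.
\end{equation}

The folding is described in the next lemma.

\begin{lemma}\label{fold}
Let $V$ be a Brownian motion on $[0,1]$, independent of a random vector $\Theta$. Let $a_-$ and $a_+$ be continuous non-increasing functions on $[0,\infty)$, determined by $\Theta$, which vanish at infinity and satisfy $a_-(0)+a_+(0)=1$. Put
\begin{equation*}
\Gamma_V(s)=V(a_-(s))+V(1-a_+(s))-V(1).
\end{equation*}
On an extension of the probability space there is a Brownian motion $\widetilde W$, independent of $\Theta$, such that $a_-+a_+=v_G+O(\eta)$ implies $\Gamma_V(s)=\widetilde W(v(s))+O(r)$.
\end{lemma}

\textbf{Proof.} Condition on $\Theta$ and put $a=a_-+a_+$. The processes $V(a_-)$ and $V(1)-V(1-a_+)$ use the increments of $V$ on $[0,a_-(0)]$ and on $[a_-(0),1]$, respectively. So $\Gamma_V$ is centered Gaussian with covariance $\min(a(s),a(s'))$, and it is constant wherever $a$ is. Therefore $\Gamma_V=W'(a)$ for a process $W'$ that is conditionally a Brownian motion, and hence is independent of $\Theta$. If $a=v_G+O(\eta)$, then $\Gamma_V=W'(v_G)+O(r)$ by \eqref{modulus}.

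It remains to change the clock from $v_G$ to $v$. For a Brownian motion $\beta$ on $[0,\infty)$, the processes
\begin{equation*}
\int_s^\infty\sqrt{g(y)+g(-y)}\,d\beta(y),\qquad\int_s^\infty\sqrt{2f(y)}\,d\beta(y)
\end{equation*}
are Brownian motions run with the clocks $v_G$ and $v$. Their difference has independent Gaussian increments. By the triangle inequality in $\mathbb R^2$, its total variance is at most $\|\sqrt g-\sqrt f\|_2^2$. So the difference is $O(\varepsilon\sqrt x)=O(r)$. Generate $\widetilde W$ from $W'$ according to this joint law, using new independent randomness. \hfill$\Box$

\medskip
We begin with the KS process. All the other statistics will be reduced to it.

\begin{theorem}\label{ks}
Let $0\le\alpha\le1/2$ and let $(F,G)$ be admissible. For every $n\ge3$, a sample from $G$ and a Brownian motion $W$ can be constructed so that, for all $x\ge1$,
\begin{equation*}
P\Big\{\sup_{s\ge0}\big|\sqrt n\big(D_n(\hm,s)-\Delta(s)\big)-\DD(s)\big|>C\kappa r\Big\}\le Ce^{-x}.
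\end{equation*}
\end{theorem}

\textbf{Proof.} Under any construction the supremum is $O(\sqrt n+\sqrt x)=O(\sqrt n+r)$. We may therefore assume that $\kappa\eta\le c_0$ for a small constant $c_0$. Then $\delta$ is small, $n$ is large and $\eta\le C\delta$. The constructions below do not involve $x$.

By \eqref{cs}, the quantities $G-F$, $\nu$ and $\Delta$ are $O(\varepsilon)$. For $h=O(\delta)$ we have
\begin{equation}\label{taylor}
G(y+h)=G(y)+hf(y)+O(\eta),
\end{equation}
since the error is at most $|h|(\varepsilon+\omega(|h|))$. In each case we shall find a variable $Z\sim\mathcal N(0,\tau^2)$ and a random point $h$ such that
\begin{equation}\label{center}
h=\nu+Z/\sqrt n+O(\eta),\qquad\hm=h+O(\kappa\eta).
\end{equation}
As $f$ is even, \eqref{taylor} then gives
\begin{align}
G(h-s)+\big(1-G(h+s)\big)&=v_G(s)+O(\eta),\label{sum}\\
G(h-s)-\big(1-G(h+s)\big)&=\Delta(s)+2f(s)Z/\sqrt n+O(\eta)=O(\delta).\label{diff}
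\end{align}
Since $g$ is bounded, \eqref{kmt} and \eqref{modulus} show that the increments of $F_n$ over all intervals of length $C\kappa\eta$ are $O(\kappa\eta)$. Thus, given \eqref{center}, it suffices to prove the theorem with $D_n(h,s)$ in place of $D_n(\hm,s)$.

\smallskip
\emph{The case $\alpha<1/2$.} Take the construction \eqref{kmt} and apply $G^{-1}$ to the uniform sample. Write $B(u)=V(u)-uV(1)$, with $V$ a Brownian motion. For $\phi\in L^2(G)$ let $V[\phi]=\int_0^1\phi(G^{-1}(u))\,dV(u)$, a centered normal variable with variance $\int\phi^2dG$. Put
\begin{equation*}
\tau_G^2=\int(\psi-\nu)^2dG,\qquad N=\frac{V[\psi-\nu]}{\tau_G},\qquad Z=\tau N,\qquad h=\nu+\frac Z{\sqrt n}.
\end{equation*}
By \eqref{cs}, $\tau_G=\tau+O(\varepsilon)$. Let $M=q$ if $\alpha>0$, and $M=2K\kappa$ if $\alpha=0$. In the latter case, under both $F$ and $G$,
\begin{equation}\label{tail}
P\{|X_1|>M+u\}\le K\delta^2e^{-u/K},\qquad u\ge0.
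\end{equation}

We first check \eqref{center}. For $\alpha>0$, put $J(u)=\max(\alpha,\min(u,1-\alpha))$. Then
\begin{equation*}
(1-2\alpha)\hm=-\int\big(J(F_n)-J(F)\big)dy=-\int_{-q}^q(F_n-F)\,dy+O(\delta^2).
\end{equation*}
The first equality is Fubini's theorem. For the second, note that $F_n-F=O(\delta)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. The two integrands differ by $O(\delta)$, and only where $F$ is within $O(\delta)$ of $\alpha$ or $1-\alpha$. That set has length $O(\delta)$, because $f(q)>0$. For $\alpha=0$ the resulting formula holds with no remainder. In both cases,
\begin{equation*}
\sqrt n(\hm-\nu)-\tau_GN=-\frac1{1-2\alpha}\int_{-q}^q\big(\sqrt n(F_n-G)-B(G)\big)dy+O(r).
\end{equation*}
The integral over $[-M,M]$ is $O(\kappa r)$ by \eqref{kmt}. For $\alpha=0$, the rest contributes $n^{-1/2}\sum\phi(X_i)-V[\phi]$, where $\phi$ is the function ${\rm sgn}(y)(|y|-M)_+$ centered under $G$. By \eqref{tail}, $\int|\phi|^pdG\le\delta^2C^pp!$ for integers $p\ge2$. Bernstein's inequality shows that this contribution is $O(\delta\sqrt x+x/\sqrt n)=O(r)$. Since $\tau_GN=Z+O(r)$, we obtain \eqref{center}.

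Put $a_-(s)=G(h-s)$ and $a_+(s)=1-G(h+s)$. Then
\begin{equation*}
B(a_-)+B(1-a_+)=\Gamma_V-(a_--a_+)V(1),
\end{equation*}
so \eqref{kmt} and \eqref{diff} give
\begin{equation}\label{first}
\sqrt n\big(D_n(h,s)-\Delta(s)\big)=\Gamma_V(s)+2f(s)Z+O(r).
\end{equation}

Lemma \ref{fold} does not apply yet, because $h$ depends on $V$. Let $N'$ be a new independent standard normal variable, and put
\begin{equation*}
\gamma(u)={\rm Cov}(V(u),N),\qquad V'=V+(N'-N)\gamma.
\end{equation*}
The process $V-N\gamma$ is independent of $N$. Hence $V'$ is a Brownian motion independent of $N$, and $V'[\psi-\nu]=\tau_GN'$. By \eqref{sum} and Lemma \ref{fold}, there is a Brownian motion $\widetilde W$, independent of $N$, with
\begin{equation}\label{folded}
\Gamma_{V'}(s)=\widetilde W(v(s))+O(r).
\end{equation}

Let $\lambda(u)={\rm Cov}(\widetilde W(u),L(\widetilde W))/\tau^2$. This function is bounded, $L(\lambda)=1$, and $\lambda(v(s))=\tau^{-2}\int\chi_s\psi\,dF$. Since $\gamma(1)=0$,
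\begin{align}
\Gamma_V(s)-\Gamma_{V'}(s)&=\frac{N-N'}{\tau_G}\int\chi_s(y-h)(\psi(y)-\nu)\,dG(y)\nonumber\\
&=(Z-\tau N')\lambda(v(s))+O(\kappa r).\label{rankone}
\end{align}
To justify the last step, note that $\chi_s(\cdot-h)-\chi_s$ vanishes outside two intervals of length $|h|$. The integral of $|\psi|g$ over them is $O(\kappa\delta)$, where for $\alpha=0$ we split at $M$ and use \eqref{tail}. By \eqref{cs}, replacing $G$, $\nu$ and $\tau_G$ by $F$, $0$ and $\tau$ costs $O(\varepsilon)$. Both errors are multiplied by $N-N'=O(\sqrt x)$.

Next we show that
\begin{equation}\label{constraint}
L(\widetilde W)=\tau N'+O(\kappa r).
\end{equation}
Conditionally on $N$ we have $\Gamma_{V'}(s)=V'[\chi_s(\cdot-h)]$. Therefore
\begin{equation*}
-\frac1{1-2\alpha}\int_0^q\Gamma_{V'}(s)\,ds=V'[\psi(\cdot-h)]=\tau_GN'+V'[\psi(\cdot-h)-\psi+\nu].
\end{equation*}
As $\psi$ is Lipschitz, the last term is conditionally centered normal with standard deviation $O(\delta)$. So the right-hand side is $\tau N'+O(r)$. By \eqref{folded}, replacing $\Gamma_{V'}$ by $\widetilde W(v)$ on $[0,M]$ changes the left-hand side by $O(\kappa r)$. For $\alpha=0$, the integrals of $\Gamma_{V'}$ and of $\widetilde W(v)$ over $(M,\infty)$ are conditionally centered normal. Their standard deviations are at most $\int_M^\infty\sqrt{a_-+a_+}\,ds$ and $\int_M^\infty\sqrt v\,ds$, which are $O(\delta)$ by \eqref{tail}. This proves \eqref{constraint}.

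Finally, put
\begin{equation*}
W=\widetilde W+\big(Z-L(\widetilde W)\big)\lambda.
\end{equation*}
The process $\widetilde W-L(\widetilde W)\lambda$ is independent of $L(\widetilde W)$ and of $Z$, and these two variables have the same law. So $W$ is a Brownian motion, and $L(W)=Z$. By \eqref{folded}, \eqref{rankone} and \eqref{constraint}, $\Gamma_V=W(v)+O(\kappa r)$. Substituting in \eqref{first} settles this case.

\smallskip
\emph{The case $\alpha=1/2$.} The median is not linear to the accuracy we need, so we split the sample at it. Let $j=\lceil n/2\rceil$, let $Y_{(i)}$ be uniform order statistics, and put $p=Y_{(j)}$. The ratios $Y_{(i)}/p$, $i<j$, and $(1-Y_{(i)})/(1-p)$, $i>j$, form two ordered uniform samples, independent of each other and of $p$. We construct these three parts independently, apply $G^{-1}$ to the resulting $Y_{(i)}$, and permute the values at random.

Write $p=S/(S+S')$, where $S$ and $S'$ are independent sums of $j$ and $n+1-j$ standard exponential variables (compare \cite{csorgoRevesz}). By the theorem for partial sums in \cite{KMT}, we can take $S=j+\sqrt jN_1+O(\ell)$ with $N_1$ standard normal, and treat $S'$ in the same way with an independent $N_2$. With $N=(N_1-N_2)/\sqrt2$, this gives
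\begin{equation*}
w:=2p-1=N/\sqrt n+O(\ell/n).
\end{equation*}
Put $h=G^{-1}(p)$ and $Z=N/(2f(0))$. Since $F(h)=\frac12+O(\delta)$ and $f(0)>0$, we have $h=O(\delta)$. Then \eqref{taylor} at $y=0$ gives the first relation in \eqref{center}. The second holds because $Y_{(j+1)}-Y_{(j)}=O(x/n)$ and $g\ge f(0)/2$ almost everywhere on a fixed neighborhood of zero.

Apply \eqref{kmt} to the two uniform samples, obtaining bridges $B_-$ and $B_+$. Using two more independent normal variables, join them into a Brownian motion $V$, independent of $\Theta=(p,N)$, such that for $0\le u\le\frac12$
\begin{align*}
B_-(2u)/\sqrt2&=V(u)-2uV(\tfrac12),\\
B_+(2u)/\sqrt2&=V(1)-V(1-u)-2u\big(V(1)-V(\tfrac12)\big).
\end{align*}
This time put
\begin{equation*}
a_-(s)=\frac{G(h-s)}{1+w},\qquad a_+(s)=\frac{1-G(h+s)}{1-w},
\end{equation*}
so that $a_\pm(0)=\frac12$. Both sample sizes are within one of $n/2$, and therefore
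\begin{align*}
\sqrt nF_n(h-s)&=\sqrt n\,a_-+B_-(2a_-)/\sqrt2+O(r),\\
\sqrt n\big(1-F_n(h+s)\big)&=\sqrt n\,a_++B_+(2a_+)/\sqrt2+O(r).
\end{align*}
Subtracting, we get
\begin{equation}\label{median}
\sqrt nD_n(h,s)=(a_--a_+)\big(\sqrt n-V(1)\big)+\Gamma_V(s)-(a_-+a_+)\Gamma_V(0)+O(r).
\end{equation}
The numerators of $a_-$ and $a_+$ both equal $v/2+O(\delta)$. So \eqref{sum} and \eqref{diff} yield
\begin{equation*}
a_-+a_+=v_G+O(\eta),\qquad a_--a_+=\Delta+(2fZ-Nv)/\sqrt n+O(\eta).
\end{equation*}
Take $\widetilde W$ from Lemma \ref{fold}. As $v_G=v+O(\varepsilon)$, formula \eqref{median} becomes
\begin{equation*}
\sqrt n\big(D_n(h,s)-\Delta(s)\big)=\widetilde W(v(s))-v(s)\big(\widetilde W(1)+N\big)+2f(s)Z+O(r).
\end{equation*}
The process $W(u)=\widetilde W(u)-u(\widetilde W(1)+N)$ is a Brownian motion, because $N$ is independent of $\widetilde W$. It satisfies $W(1)=-N$, that is, $L(W)=Z$. So the right-hand side is $\DD(s)+O(r)$. \hfill$\Box$

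\medskip
We now come to the main theorem. For a regular family, put
\begin{equation*}
\xi(y;t)=m\Big(\varphi(y;t)+\psi(y)\int\varphi(z;t)\,df(z)\Big),\qquad b_G(t)=\int\xi(y;t)\,dG(y).
\end{equation*}

\begin{theorem}\label{main}
Let $0\le\alpha\le1/2$, let $(F,G)$ be admissible, and let $n\ge\max(m,3)$. Take the sample and the process $\DD$ from Theorem \ref{ks}. For every regular family, the centered Gaussian process
\begin{equation*}
\UU(t)=-\frac m2\int_{-\infty}^\infty\DD(|s|)\,d\varphi(s;t)
\end{equation*}
has covariance $\int\xi(y;t)\xi(y;t')\,dF(y)$, and for all $x\ge1$
\begin{equation*}
P\Big\{\sup_t\big|\sqrt n\big(U_n(\hm;t)-b_G(t)\big)-\UU(t)\big|>C\kappa\Big(\frac{\log n}{\sqrt n}+\sqrt n\,\delta\,\omega(\delta)\Big)\Big\}\le Ce^{-x}.
\end{equation*}
\end{theorem}

\textbf{Proof.} As before, we may assume that $\kappa\eta\le c_0$. Put $d=C_1\sqrt{\kappa\eta}$. By \eqref{center}, for a suitable $C_1\ge1$ and small $c_0$ we have $|\hm|\le d\le1$ outside an event of probability $Ce^{-x}$. We claim that, uniformly in $t$ and $|h|\le d$,
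\begin{equation}\label{projection}
U_n(h;t)-\frac mn\sum_{i=1}^n\varphi(X_i-h;t)=O(\kappa\eta).
\end{equation}

Let $\Psi(y_1,\ldots,y_m;t)=\Phi(y_1,\ldots,y_m;t)-\sum_i\varphi(y_i;t)$. The left-hand side of \eqref{projection} is the U-statistic with kernel $\Psi_{h,t}=\Psi(\cdot-h;t)$. The integral of $\Psi$ against $F$ in any $m-1$ variables is zero. The density of $X_1-h$ is $f+\rho$, where
\begin{equation*}
\|\rho\|_1\le\|g-f\|_1+|h|\int|df|\le Cd.
\end{equation*}
Expand the products of the factors $f+\rho$. It follows that, under $G$, the first projection of $\Psi_{h,t}$ is bounded by $Cd$ and its mean by $Cd^2$.

Take the brackets of a regular family with $u=1/n$. Setting $h_2=\cdots=h_m=0$ and integrating out $m-1$ variables gives brackets for $\varphi(\cdot-h;t)$ as well. So the kernels $\Psi_{h,t}$, $|h|\le d$, are covered by at most $n^C$ brackets of size $C/n$ in $L^1(F^m)$. We truncate their endpoints at $\pm(m+1)K$, symmetrize them, and discard the brackets that contain none of these kernels. Since
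\begin{equation*}
g^{\otimes m}\le2f^{\otimes m}+2\big(\sqrt{g^{\otimes m}}-\sqrt{f^{\otimes m}}\big)^2,\qquad\big\|\sqrt{g^{\otimes m}}-\sqrt{f^{\otimes m}}\big\|_2\le m\varepsilon,
\end{equation*}
their size in $L^1(G^m)$ is at most $C(1/n+\varepsilon^2)\le Cd^2$. Hence the mean of each endpoint, and the second moment of its first projection, are bounded by $Cd^2$.

We now use the inequality of Arcones \cite{arcones}. If a U-statistic $U$ of order $m$ has a symmetric kernel bounded by $A$, whose first projection has variance $\sigma_1^2$, then
\begin{equation*}
P\{|U-EU|>u\}\le4\exp\Big(-\frac{nu^2}{2m^2\sigma_1^2+C_mAu}\Big),\qquad u>0.
\end{equation*}
By a union bound, the U-statistics of all the endpoints are simultaneously $O(d^2+d\sqrt{\ell/n}+\ell/n)=O(\kappa\eta)$. They enclose the U-statistics of the $\Psi_{h,t}$, which proves \eqref{projection}.

Since $\varphi$ is odd almost everywhere and of bounded variation,
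\begin{equation*}
\varphi(y-;t)=-\frac12\int\chi_{|s|}(y)\,d\varphi(s;t)\qquad\text{for every }y.
\end{equation*}
The observations are almost surely distinct, so passing to left limits changes $\sum_i\varphi(X_i-\hm;t)$ by at most $K$. Thus \eqref{projection} gives
\begin{equation*}
U_n(\hm;t)=-\frac m2\int D_n(\hm,|s|)\,d\varphi(s;t)+O(\kappa\eta).
\end{equation*}
This integral operator has norm at most $mK/2$ for the supremum norms. As $\int f\,d\varphi=-\int\varphi\,df$, it sends $\chi_s+2f(s)\psi$ to $\xi(\cdot\,;t)$ almost everywhere. It therefore sends $\Delta$ to $b_G$, and $\DD$ to a process with the stated covariance. Theorem \ref{ks} now gives the inequality. \hfill$\Box$

\medskip
If $f$ is absolutely continuous, expanding $\int\xi^2dF$ gives the variance formulas of \cite[Theorems 3.3 and 3.5]{MO}. Note also that, for a given $\alpha$, one Brownian motion serves all the tests together.

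The next theorem shows that neither term of the bound can be reduced in order, and that the moment condition for the mean cannot be dropped.

\begin{theorem}\label{lower}
\begin{itemize}
\item[(i)] Let $(F,F)$ be admissible, with $f$ Lipschitz, and take the KS family or a family \eqref{order}. There is $c>0$ such that, for any sequence of joint constructions of a sample from $F$ and a continuous version of $\UU$,
\begin{equation*}
P\Big\{\sup_t|\sqrt n\,U_n(\hm;t)-\UU(t)|>c\,\frac{\log n}{\sqrt n}\Big\}\to1.
\end{equation*}
\item[(ii)] Let $0<\alpha<1/2$, and let $f(y)$ be proportional to $e^{-|y|^\beta}$, $0<\beta\le1$. There are $G$ with arbitrarily small $\varepsilon>0$ for which $\lim_n|D_n(\hm,0)-\Delta(0)|\ge c\,\varepsilon\,\omega(\varepsilon)$ almost surely.
\item[(iii)] Let $\alpha=0$, and let $f$ be even, continuous, of bounded variation and with finite variance. If the conclusion of Theorem \ref{ks} holds for $G=F$, then $F$ has an exponential moment.
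\end{itemize}
\end{theorem}

\textbf{Proof.} (i) We compare increments over short intervals. This is the classical argument for a known distribution, based on the Erd\H os--R\'enyi law (see \cite{csorgoRevesz}), and we make it uniform in the center. Choose $0<s_1<s_2$ such that $f\ge f_0>0$ on $[s_1,s_2]$. For a small $\zeta>0$, put
\begin{equation*}
d=\zeta^3\frac{\log n}n,\qquad k_n=\lceil\zeta\log n\rceil,\qquad I_i=(id,(i+1)d].
\end{equation*}
Consider the even $i$ for which $I_i$ lies in the middle third of $[s_1,s_2]$. For an integer $l$ with $|l|d\le s_1/2$, let $A_l$ be the event that, for some such $i$, the cell $I_i$ contains exactly $k_n$ observations and $I_{l-i-1}\cup I_{l-i}$ contains none.

Suppose first that the sample size is Poisson with mean $n$. Different $i$ involve disjoint cells, so they give independent trials. There are at least $cn/\log n$ trials. Each succeeds with probability at least
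\begin{equation*}
e^{-3\|f\|_\infty nd}\Big(\frac{f_0nd}{k_n}\Big)^{k_n}=n^{-3\|f\|_\infty\zeta^3+\zeta\log(f_0\zeta^2)+o(1)},
\end{equation*}
which exceeds $n^{-1/2}$ for small $\zeta$ and large $n$. Conditioning on the sample size being $n$, we obtain $P(A_l^c)\le C\sqrt n\exp(-c\sqrt n/\log n)$. So all the $A_l$ occur with probability tending to one.

As $\hm\to0$ in probability, we may take $l=\lfloor2\hm/d\rfloor$. Take a successful $i$ and put $s=id-\hm$. With probability tending to one, $[s,s+d]\subset[s_1,s_2]$. The interval $(\hm-s-d,\hm-s]$ lies in $I_{l-i-1}\cup I_{l-i}$, so
\begin{equation*}
\sqrt n\big(D_n(\hm,s+d)-D_n(\hm,s)\big)=\frac{k_n}{\sqrt n}\ge\zeta\frac{\log n}{\sqrt n}.
\end{equation*}
On the other hand, $v$ and $f$ are Lipschitz. By \eqref{modulus} with $x=\log n$, with probability tending to one all increments of $\DD$ over intervals of length $d$ are at most $C\zeta^{3/2}\log n/\sqrt n$, where $C$ does not depend on $\zeta$. A small $\zeta$ gives the claim for KS, already on $[s_1,s_2]$.

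The kernel \eqref{order} equals $\I\{j\le n_+\le k-j\}-\I\{j\le n_-\le k-j\}$, where $n_+$ counts the arguments that are at least $t$ and $n_-$ those that are at most $-t$. Let $\Pi(p)$ be the probability that a binomial $(k,p)$ variable lies in $[j,k-j]$. Then
\begin{equation*}
\Pi'(p)=k\binom{k-1}{j-1}\big(p^{j-1}(1-p)^{k-j}-p^{k-j}(1-p)^{j-1}\big)>0,\qquad0<p<\tfrac12.
\end{equation*}
Also $k\varphi(\cdot\,;t)=-\Pi'(F(-t))\chi_t$ almost everywhere, so $\UU(t)=-\Pi'(F(-t))\DD(t)$. Comparison with the V-statistic shows that $U_n(\hm;t)$ is within $C/n$ of $\Pi(1-F_n(\hm+t))-\Pi(F_n(\hm-t))$. Both arguments are $F(-t)+O_P(n^{-1/2})$ uniformly in $t$. Hence, uniformly in $t$,
\begin{equation*}
U_n(\hm;t)=-\Pi'(F(-t))D_n(\hm,t)+O_P(1/n).
\end{equation*}
The factor $\Pi'(F(-t))$ is bounded away from zero on $[s_1,s_2]$, so the claim follows from the one for KS.

(ii) Take $g=f+\theta u$, where $u$ is bounded and supported on $[q/2,q]$, with $\int u\,dy=0$ and $\int yu\,dy>0$. For small $\theta>0$, both $\varepsilon$ and $\nu$ are of exact order $\theta$. Since $G=F$ outside $[q/2,q]$, the trimmed mean of $G$ is exactly $\nu$. So $D_n(\hm,0)-\Delta(0)$ tends to $2\int_0^\nu(f(y)-f(0))\,dy$. This is of exact order $\theta^{1+\beta}$, as is $\varepsilon\omega(\varepsilon)$.

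(iii) Taking $x=\zeta n$ with $\zeta$ small gives $P\{D_n(\hm,0)>1/4\}\le Ce^{-cn}$. Choose $A$ with $F(A)>3/4$. With probability tending to $1/2$, the sum $X_2+\cdots+X_n$ is non-negative and at least three quarters of its terms are below $A$. If also $X_1>An$, then $D_n(\hm,0)>1/4$ for large $n$. By independence, $P\{X_1>An\}\le Ce^{-cn}$. \hfill$\Box$

\section{Accuracy of the Tests}

In this section $0<\alpha\le1/2$ and $f$ is Lipschitz. The family is regular, with $\sigma^2=\sup_t{\rm Var}\,\UU(t)>0$, and $\|\cdot\|$ is the supremum norm in $t$. Constants may also depend on the family and on the numbers fixed in each statement.

\subsection{Null and Alternative Hypotheses}

The null distributions used in \cite{MO} are the normal, the logistic and the Cauchy, and all three satisfy our conditions. The alternatives used there have $\varepsilon\le C\theta$ for small $\theta>0$.
\begin{itemize}
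\item The Fern\'andez--Steel alternative rescales the two half-lines by $1+\theta$ and $1/(1+\theta)$. The bound holds because $yf'(y)$ is bounded and $y(\sqrt f)'(y)$ is square integrable.
\item For the contamination $(1-\theta)f(y)+\theta f(y-1)$, it holds because $f$ is bounded and $\int f^2(y-1)/f(y)\,dy$ is finite.
\end{itemize}
Taking $x=\log n$ in Theorem \ref{main} and letting $n\to\infty$, we find that $\|U_n(\hm;\cdot)-b_G\|\le C\theta^2$ with probability tending to one. The first-order term of $b_G$ in $\theta$ is the one given in \cite[Theorems 3.4 and 3.6]{MO}.

\subsection{Levels and powers}

Under the null hypothesis the coupling controls the relative error of tail probabilities. The use of \eqref{kmt} for such a purpose goes back to Inglot and Ledwina \cite{inglotLedwina}.

Let $\Phi_0$ be the standard normal distribution function. We need two facts about the centered Gaussian element $\DD$ of $C_0[0,\infty)$ (see \cite{bogachev}). Every ball around zero has positive probability. By Ehrhard's inequality \cite{ehrhard}, the function $y\mapsto\Phi_0^{-1}(P\{H(\DD)\le y\})$ is concave for every continuous convex functional $H$.

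\begin{theorem}\label{levels}
Fix $y_0>0$. Under $F$, for all large $n$ and all $y_0\le y\le c\sqrt n$,
\begin{equation*}
\Big|\log\frac{P\{T_n>y\}}{P\{\|\UU\|>y\}}\Big|\le C\,\frac{y^3+y\log n}{\sqrt n}.
\end{equation*}
\end{theorem}

\textbf{Proof.} Let $Q(y)=P\{\|\UU\|>y\}$. The function $z(y)=\Phi_0^{-1}(1-Q(y))$ is finite, concave and non-decreasing on $(0,\infty)$. So on $[y_0/2,\infty)$ it is Lipschitz and $|z(y)|\le Cy$. The normal hazard rate at $z$ is at most $1+|z|$. Hence $|(\log Q)'(y)|\le Cy$ almost everywhere on that half-line.

For $y\ge y_0$ we have $Q(2y)\ge2(1-\Phi_0(2y/\sigma))\ge e^{-Cy^2}$. Apply Theorem \ref{main} with $x=C_1(y^2+\log n)$, where $C_1$ is so large that the exceptional probability is at most $Q(2y)/n$. The error of the coupling is at most $d=C(y^2+\log n)/\sqrt n$, and $d\le y/2$ for small $c$ and large $n$. Therefore
\begin{equation*}
(1-1/n)\,Q(y+d)\le P\{T_n>y\}\le(1+1/n)\,Q(y-d).
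\end{equation*}
The bound on $(\log Q)'$ gives the result. \hfill$\Box$

\medskip
In particular, the ratio of the two tails tends to one for $y=o(n^{1/6})$, and the ratio of their logarithms tends to one for $y=o(\sqrt n)$. The next theorem concerns the local power.

\begin{theorem}\label{powers}
Fix $y_0>0$ and $A>0$. For every admissible pair with $\varepsilon\le A/\sqrt n$,
\begin{equation*}
\sup_{y\ge y_0}\big|P_G\{T_n>y\}-P\{\|\UU+\sqrt n\,b_G\|>y\}\big|\le C\,\frac{\log n}{\sqrt n}.
\end{equation*}
\end{theorem}

\textbf{Proof.} Put $b_0(t)=2\sqrt n\int\xi(y;t)\sqrt f(\sqrt g-\sqrt f)\,dy$. Since $\xi$ is bounded and $\int\xi\,dF=0$, we have $\|\sqrt n\,b_G-b_0\|\le C\sqrt n\,\varepsilon^2\le C/\sqrt n$. The shift of $\UU$ by $b_0$ comes from a Cameron--Martin shift of $\DD$ of norm at most $2A$. The Cameron--Martin formula and symmetry give
\begin{equation*}
P\{\|\UU+b_0\|\le y_0/4\}\ge e^{-2A^2}P\{\|\UU\|\le y_0/4\}\ge c.
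\end{equation*}
So the concave function $z(y)=\Phi_0^{-1}(P\{\|\UU+b_0\|\le y\})$ satisfies $z(y_0/4)\ge-C$. Consequently $z'(y)\le4(z(y)+C)/y_0$ for almost all $y\ge y_0/2$. The density $\Phi_0'(z)z'$ of $\|\UU+b_0\|$ is thus bounded on $[y_0/2,\infty)$, uniformly in $G$. It remains to apply Theorem \ref{main} with $x=\log n$. \hfill$\Box$

\subsection{Discussion}

The rate of Theorem \ref{main} cannot be reached by first replacing the statistic with the average of its influence function. To see this, take $G=F$, $0<\alpha<1/2$ and the statistic $D_n(\hm,0)$, which is a multiple of the sign statistic. By \eqref{kmt} and \eqref{first}, the replacement error, multiplied by $\sqrt n$, is
\begin{equation*}
2\big(V(F(h))-V(\tfrac12)\big)+O_P(\log n/\sqrt n).
\end{equation*}
As $\gamma$ is Lipschitz, $V$ may be replaced here by $V'$, which is independent of $h$. So $n^{1/4}$ times this error converges in law to $2\sqrt{f(0)|Z|}$ times an independent standard normal variable. The folding absorbs this term into the Gaussian process.

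Some limitations remain. For the sample mean, our upper bound exceeds the lower bound by one logarithm. The optimality in Theorem \ref{lower} concerns the coupling, and we do not claim that the logarithm in Theorems \ref{levels} and \ref{powers} is necessary. Finally, as in \cite{MO}, the law of $\UU$ depends on $F$, and we have not studied the error of estimating it.

\end{document}
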